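# Fundamental Limits of Overcomplete Two-layer Autoencoders, and Achieving Them with Spherical Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-layer autoencoder for isotropic Gaussian data has no more neurons than inputs, an orthogonal encoder is optimal for all odd activations at once. We ask whether this universality survives when the number of neurons $n$ exceeds the dimension $d$. We prove a lower bound on the population risk that holds for all $n>d$, all odd activations and arbitrary untied weights, and we characterize its equality cases. As a consequence, equiangular tight frames, complete sets of mutually unbiased bases, the roots of $E_8$ and the minimal vectors of the Leech lattice are exactly optimal encoders, whatever the odd activation. This extends the universal optimality theorem of Cohn and Kumar in real projective space from identical particles to particles with free vector weights. The extension cannot be obtained by tying the weights, since we show that tying can be strictly suboptimal. Finally, we prove that the bound gives the leading term of the excess risk at every non-integer polynomial width above $d$. The result is a staircase: an optimal encoder cancels the Hermite component of degree $2k-1$ with order $d^k$ neurons, whereas a random encoder needs $d^{2k-1-o(1)}$.

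## 1 Introduction

The two-layer autoencoder is one of the few non-linear models of representation learning whose optimal features can be written down. It maps $x\in\mathbb R^d$ to

$$\hat x(x)=A\sigma(Bx),\qquad A\in\mathbb R^{d\times n},\quad B\in\mathbb R^{n\times d}, \tag{1.1}$$

where $B$ has unit-norm rows and the odd activation $\sigma$ acts entrywise. Its performance is measured by the population risk

$$\mathcal R(A,B)=d^{-1}\,\mathbb E\|x-\hat x(x)\|_2^2,\qquad x\sim\mathcal N(0,I). \tag{1.2}$$

Shevchenko, Kögler, Hassani and Mondelli [SKHM23] showed that, at rate $r=n/d\le1$, the minimizers satisfy $BB^\top=I$ and $A\propto B^\top$. In particular, the optimal encoder does not depend on $\sigma$. For $r>1$ they proved a lower bound that random tight frames approach as $d\to\infty$, but they did not identify any minimizer. Once $n>d$ the neurons must be correlated, and different activations penalize correlations differently. This raises the following questions:

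> *Can a single overcomplete encoder be optimal for all activations? If so, what does it look like? How many neurons does it take to undo a given non-linearity?*

**Main contributions.** We show that universally optimal encoders exist for infinitely many pairs $(n,d)$ with $n>d$, and that the classical extremal configurations of lines are among them. The same lower bound that certifies them also determines the benefit of width in high dimension.

- Section 4.1 gives the lower bound (Theorem 4.2). It makes no assumption on the decoder matrix, and it strictly improves on [SKHM23] for every $n>d$ and every non-linear $\sigma$.

- Section 4.2 characterizes equality (Theorem 4.3). Unless $\sigma$ is a polynomial of low degree, the bound is met exactly when all correlations between neurons are roots of one explicit polynomial, which does not depend on $\sigma$, and $A$ is the appropriate multiple of $B^\top$. For example, the best sign autoencoder with $8$ inputs and $120$ neurons is given by the roots of $E_8$, and its risk is $1-90/(31\pi)$. In contrast, Proposition 4.4 shows that weight-tying is strictly suboptimal for $(d,n)=(3,7)$.

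- Section 5 treats the regime $d^k\ll n\ll d^{k+1}$. Theorem 5.1 finds the optimal excess risk over the infinite-width limit, with its exact constant. Proposition 5.2 shows that random encoders need polynomially more neurons to achieve the same cancellations.

**Proof techniques.** With tied weights, the risk is a pair energy, and linear programming bounds it by discarding off-diagonal terms that are non-negative. With a free decoder these terms have no sign. We replace pointwise positivity by a rank constraint: the energy dominates the squared Frobenius norm of an operator of rank at most $n$ on spherical harmonics, and symmetry expresses the traces of its diagonal blocks through $\mathrm{Tr}[BA]$ alone. For the upper bound of Theorem 5.1, we start from a binary code and add a small amount of non-Gaussian noise, chosen so that all low moments become exactly Gaussian.

## 2 Related Work

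**Theory of autoencoders.** Linear autoencoders recover the principal subspace [BH89]. Non-linear ones have been analysed at vanishing rate [RG22], at proportional rate [SKHM23], and on structured data [KSHM24, MBK+26]. For $d=2$ and the sign activation, equally spaced directions appear as optimal pilots in one-bit channel estimation [FKU22]. We are not aware of exact minimizers of (1.2) for a general odd activation and $n>d$.

**Energy minimization.** Linear programming bounds for spherical codes and energies go back to [DGS77, Yud92]. Cohn and Kumar [CK07] proved that sharp configurations on spheres and projective spaces minimize all completely monotonic energies. Boyvalenkov, Dragnev, Hardin, Saff and Stoyanova [BDHSS19] used the quadrature of Levenshtein [Lev92] to obtain a bound for every number of points. The special case $A\propto B^\top$ of our Theorems 4.2 and 4.3 follows from these works, and we borrow their quadrature and interpolation scheme. Positive scalar weights are treated in [BBD+24]. Our contribution is that the same bound holds with arbitrary vector weights.

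**Schur products.** Vybíral [Vyb20] and Khare [Kha21] proved rank-based lower bounds for Schur products. Such bounds control quadrature rules with signed weights [HKNV21], and they underlie the analysis of [SKHM23]. Our Lemma B.1 refines this approach by treating harmonics of different degrees separately, which is what makes it tight for $n>d$.

**Designs of fixed strength.** BCH codes were used to thin cubature formulas in [Kup06], and randomized orthogonal arrays are a standard tool for variance reduction [Owe92]. Signed spherical designs of strength $2k$ with $O(d^k)$ points are constructed in [Dil25]. Theorem 5.1 needs only approximate designs, but they must have nearly equal weights and nearly orthogonal points.

## 3 Preliminaries

**Notations.** Throughout, $d\ge2$. The rows of $B$ are $b_1,\dots,b_n\in\mathbb S^{d-1}$, and the columns of $A$ are $a_1,\dots,a_n$. We write $\nu$ for the law of $\langle b,b'\rangle$, where $b,b'$ are independent and uniform on $\mathbb S^{d-1}$. The notation $u\ll v$ means $u/v\to0$.

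**Setup.** Let $\sigma$ be odd and square-integrable under the Gaussian measure, with normalized Hermite coefficients $c_{2\ell+1}$. We assume that $c_1\ne0$ and that $\sigma$ is not linear. Define

$$f(t)=\sum_{\ell\ge0}c_{2\ell+1}^2t^{2\ell+1},\qquad \mathcal E_h=\sum_{i,j=1}^n\langle a_i,a_j\rangle\,h(\langle b_i,b_j\rangle),\qquad S=\mathrm{Tr}[BA].$$

For $\sigma=\mathrm{sign}$, one has $c_1^2=2/\pi$ and $f=\frac2\pi\arcsin$. The computation in [SKHM23, Lemma 4.1] gives

$$\mathcal R(A,B)=1+d^{-1}(\mathcal E_f-2c_1S). \tag{3.1}$$

By optimizing the scale of $A$, we obtain

$$\mathcal R^*(n,d):=\inf_{A,B}\mathcal R(A,B)=1-\frac{c_1^2}{dE^*},\qquad E^*:=\inf\{\mathcal E_f:\ S=1\}. \tag{3.2}$$

For the sign activation and for odd monomials, the normalization of the rows is no restriction.

**Spherical harmonics.** Let $H_j$ be the space of spherical harmonics of degree $j$, and let $N_j=\dim H_j$. There is an $O(d)$-equivariant map $Y_j:\mathbb S^{d-1}\to H_j$ such that

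$$\langle Y_j(b),Y_j(b')\rangle=K_j(\langle b,b'\rangle),$$

where $K_j$ is the orthogonal polynomial of degree $j$ for $\nu$, normalized by $K_j(1)=\int K_j^2d\nu=N_j$. Set

$$G_j=K_j+K_{j-2}+K_{j-4}+\cdots,\qquad n_j=G_j(1)=\binom{d+j-1}{j}.$$

If $q$ is a polynomial of degree at most $j$ with the parity of $j$, then

$$\int G_j\,q\,d\nu=q(1). \tag{3.3}$$

A polynomial is *positive definite* if it is a non-negative combination of the $K_j$. This class contains $t$ and is closed under products.

If $h$ is positive definite, then $\mathcal E_h\ge0$. Moreover, the component of $h$ along $K_1$ is $(d\int th\,d\nu)\,t$, and $\mathcal E_t=\|AB\|_F^2\ge S^2/d$. Hence

$$\mathcal E_h\ge S^2\int t\,h(t)\,d\nu\qquad\text{for positive definite }h. \tag{3.4}$$

It follows that $E^*\ge E_\infty:=\int tf\,d\nu$. Independent uniform rows with $A=B^\top/n$ give $E^*\le E_\infty+f(1)/n$. Thus the optimal risk at infinite width is

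$$\mathcal R_\infty(d)=1-\frac{c_1^2}{dE_\infty}. \tag{3.5}$$

## 4 Main Results

Fix $n>d$, and let $m\ge2$ be the integer such that $n_{m-1}<n\le n_m$. Our results are stated in terms of the polynomial

$$U=G_{m-2}+\theta K_m,\qquad \theta=\frac{n-n_{m-2}}{N_m}\in(0,1]. \tag{4.1}$$

It satisfies $U(1)=n$, and it depends only on $(n,d)$. Its roots are the nodes of Levenshtein's quadrature, which we recall next and derive in Appendix A.

**Lemma 4.1.** *The set $\mathcal Z$ of roots of $U$ consists of $m$ distinct points of $(-1,1)$. There are unique weights $\rho_t=\rho_{-t}>0$ such that*

$$\Lambda(F):=\frac{F(1)}n+\sum_{t\in\mathcal Z}\rho_tF(t)$$

*equals $\int F\,d\nu$ for all even polynomials $F$ of degree at most $2m-2$.*

### 4.1 Fundamental Limits: Lower Bound on Risk

**Theorem 4.2.** *Let $n>d$. For all $A$, all $B$ with unit-norm rows and all $\ell\ge0$,*

$$\sum_{i,j=1}^n\langle a_i,a_j\rangle\langle b_i,b_j\rangle^{2\ell+1}\ \ge\ \Lambda(t^{2\ell+2})\Big(\sum_{i=1}^n\langle a_i,b_i\rangle\Big)^2. \tag{4.2}$$

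*Consequently,*

$$\mathcal R(A,B)\ \ge\ \mathrm{LB}(n,d):=1-\frac{c_1^2}{d\,\Lambda(tf)}. \tag{4.3}$$

Since $\Lambda(t^2)=1/d$, the numbers $\rho_tt^2$ add up to $1/d-1/n$. Therefore

$$\mathrm{LB}(n,d)=1-\frac{c_1^2\,r}{f(1)+(r-1)\bar f}, \tag{4.4}$$

where $\bar f$ is a weighted average of $f(t)/t$ over the non-zero roots of $U$. Proposition 4.3 of [SKHM23] is (4.4) with $\bar f$ replaced by $c_1^2$. As $\bar f>c_1^2$, that bound is never attained.

For $n\le\binom{d+2}3$, the polynomial $U$ has a single positive root $\mu$, so $\bar f=f(\mu)/\mu$. Explicitly,

$$\mu^2=\frac{n-d}{d(n-1)}\quad\text{if }m=2,\qquad\qquad \mu^2=\frac{3n-d(d+2)}{(d+2)(n-d)}\quad\text{if }m=3. \tag{4.5}$$

*Proof sketch of Theorem 4.2.* Newton interpolation at the roots of $U$ writes $t^{2\ell+1}$ as a non-negative combination of polynomials $h$ of three kinds. For each of them we prove $\mathcal E_h\ge S^2\Lambda(th)$.

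The first kind is positive definite of low degree, and (3.4) applies. The second has the form $tW^2$, where $W$ is positive definite and divisible by $U$; here the trace inequality of [SKHM23] suffices. One polynomial remains, namely $tU^2/(t^2-t_{\max}^2)$, with $t_{\max}$ the largest root of $U$. Its degree is too high for the first argument, and it lacks the square needed for the second. We bound it with a trace inequality that puts more weight on harmonics of degree below $m$. Appendix B contains the details. ∎

### 4.2 Sharp Configurations Achieve the Lower Bound

We call $B$ *sharp* if $U(\langle b_i,b_j\rangle)=0$ for all $i\ne j$. This condition does not involve the activation.

**Theorem 4.3.** *Let $n>d$. If $B$ is sharp and*

$$A=\frac{c_1}{n\,\Lambda(tf)}\,B^\top, \tag{4.6}$$

*then $\mathcal R(A,B)=\mathrm{LB}(n,d)=\mathcal R^*(n,d)$. Conversely, suppose that $\sigma$ is not a polynomial of degree at most $2m-3$. Then every pair with $\mathcal R(A,B)=\mathrm{LB}(n,d)$ is of this form.*

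The proof is in Appendix C. The following classical configurations are sharp, where we take one unit vector on each line.

- **Equally spaced lines in the plane**, for every $n$. Here $U(\cos\varphi)=\sin(n\varphi)/\sin\varphi$.

- **Equiangular tight frames.** By (4.5), these are precisely the sharp encoders with $m=2$. They exist for $n=d+1$, for $n=2d$ whenever $2d-1\equiv1\pmod 4$ is a prime power, and for many other sizes [SH03].

- **Complete sets of mutually unbiased bases**, with $d$ a power of $4$ and $n=d(d+2)/2$ [CCKS97]. Here $m=3$ and $\mu^2=1/d$.

- **The root systems $D_4,E_6,E_7,E_8$**, with $n=12,36,63,120$. Here $m=3$ and $\mu=1/2$.

- **The minimal vectors of the Leech lattice**, with $d=24$ and $n=98280=n_5$. Here $U\propto t(t^2-\frac1{16})(t^2-\frac14)$.

The kissing configurations in dimensions $8$ and $24$ are unique [BS81]. Hence, for $(d,n)=(8,120)$ or $(24,98280)$ and any non-polynomial $\sigma$, the optimal encoder is unique up to an orthogonal transformation and the signs and order of the neurons.

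For the sign activation, Theorem 4.3 gives the following values, rounded to four decimals.

| $(d,n)$ | Optimal encoder | $\mathcal R^*(n,d)$ | Bound of [SKHM23] |
|---|---|---|---|
| $(3,6)$ | icosahedron | 0.2330 | 0.2220 |
| $(4,12)$ | $D_4$ | 0.1815 | 0.1599 |
| $(7,28)$ | equiangular lines | 0.1359 | 0.1249 |
| $(8,120)$ | $E_8$ | 0.0759 | 0.0367 |
| $(16,144)$ | unbiased bases | 0.0680 | 0.0596 |
| $(24,98280)$ | Leech | 0.0207 | 0.0001 |

**Weight-tying.** All these minimizers are weight-tied, as are the minimizers for $r\le1$. One might therefore try to show that tying is always harmless, and then quote the known energy bounds. The next result, proved in Appendix C, rules this out.

**Proposition 4.4.** *Let $(d,n)=(3,7)$. For every activation as in Section 3,*

$$\mathcal R^*(7,3)<\min_{\beta,B}\mathcal R(\beta B^\top,B).$$

## 5 Extension to Polynomial Width

Sharp encoders exist only for special sizes. Nevertheless, the lower bound is asymptotically exact in a wide range of regimes. Define the Hermite tail

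$$\gamma_k=\sum_{\ell\ge k}c_{2\ell+1}^2.$$

**Theorem 5.1.** *Fix $\sigma$ and an integer $k\ge1$. If $d\to\infty$ and $d^k\ll n\ll d^{k+1}$, then*

$$\mathcal R^*(n,d)=\mathcal R_\infty(d)+\frac dn\Big(\frac{\gamma_k}{c_1^2}+o(1)\Big),$$

*and $\mathrm{LB}(n,d)$ has the same expansion.*

*Proof sketch of Theorem 5.1.* The lower bound is (4.3) with $m=k+1$. For the upper bound, we need $O(d^k)$ nearly orthogonal vectors whose moments up to order $2k$ are much more accurate than those of a random sample. A dual BCH code has the right size, but it reproduces the moments of the cube rather than those of the sphere.

We sum its coordinates in groups, which makes the higher cumulants small. We then add independent noise of size $\delta$ that cancels these cumulants exactly. This removes the bias, and the remaining squared error is only $O(\delta^2)$ times that of a random sample. See Appendix D. ∎

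For the sign activation, the constants $\gamma_k/c_1^2$ are the tails of the series for $\arcsin1$:

$$\frac\pi2-1\approx0.571,\qquad \frac\pi2-\frac76\approx0.404,\qquad \frac\pi2-\frac{149}{120}\approx0.329,\qquad\dots$$

In this case, the floor $\mathcal R_\infty(d)$ arises only because signs do not record $\|x\|_2$. Indeed, for $x$ uniform on the sphere of radius $\sqrt d$, formula (3.1) holds with the same $f$ and with $c_1$ replaced by $\mathbb E|x_1|=\sqrt{dE_\infty}$. The optimal risk is then $1-E_\infty/E^*$, so the staircase describes the risk itself.

The steps occur much later if the encoder is not optimized.

**Proposition 5.2.** *Fix $k\ge1$ and $\epsilon>0$. Let $d\ll n\le d^{2k+1-\epsilon}$, and let the rows of $B$ be independent and uniform on the sphere. With probability tending to one,*

$$\inf_A\mathcal R(A,B)\ge\mathcal R_\infty(d)+\frac dn\Big(\frac{\gamma_k}{c_1^2}-o(1)\Big).$$

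For instance, an optimal encoder cancels the cubic component once $n\gg d^2$. A random encoder still pays for it in full at $n=d^{3-\epsilon}$, even with the best decoder matrix.

## 6 Discussion

**Sizes without a sharp encoder.** For most pairs $(n,d)$ we do not determine the exact minimum. Natural further candidates for universal optimality are the $60$ lines of the 600-cell and the seven lines used in Proposition 4.4. Both are optimal under weight-tying [CK07, CW12], but neither is sharp.

**Transitions between steps.** Theorem 5.1 excludes the windows $n\asymp d^k$. The case $k=1$ is the proportional regime of [SKHM23]. For $k=2$, mutually unbiased bases show that the cubic component can already be cancelled at $n\sim d^2/2$. We do not know the full shape of the transition for $k\ge2$.

**Gradient methods.** Our results concern global minimizers. Whether gradient methods find them for $r>1$ is open, and the exact values in Section 4.2 provide test cases.

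## A Properties of the Polynomial $U$

Write $m=2s+e$ with $e\in\{0,1\}$, and note that $s\ge1$.

**Proof of Lemma 4.1.** By (3.3) and parity, the $G_j$ are orthogonal polynomials for $(1-t^2)d\nu$. They have positive leading coefficients, so

$$tG_{m-1}=\alpha G_m+\alpha'G_{m-2}\qquad\text{for some }\alpha,\alpha'>0.$$

Integrating against $t^e\,d\nu$ and using (3.3) gives $\alpha+\alpha'=1$. Evaluating at $t=1$ then gives $n_{m-1}=n_{m-2}+\alpha N_m$. Since $n>n_{m-1}$, we have $\theta>\alpha$. Now

$$U=\theta G_m+(1-\theta)G_{m-2}=\frac\theta\alpha\,tG_{m-1}-\frac{\theta-\alpha}\alpha\,G_{m-2}. \tag{A.1}$$

At each root of $G_{m-1}$, the sign of $U$ is thus opposite to that of $G_{m-2}$. The roots of $G_{m-1}$ and $G_{m-2}$ interlace, and $U$ has positive leading coefficient, so $U$ has $m$ distinct real roots. They lie in $(-1,1)$, because $U$ has a definite parity and the first expression in (A.1) is positive on $[1,\infty)$.

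Let $\mathcal L(F)=\int Fd\nu-F(1)/n$. Suppose that $F$ is even, has degree at most $2m-2$ and vanishes on $\mathcal Z$. Then $F=Uq$, where $q$ has degree at most $m-2$ and the parity of $m$. Hence

$$\int F\,d\nu=\int G_{m-2}\,q\,d\nu=q(1)=F(1)/n,$$

that is, $\mathcal L(F)=0$. On even polynomials of degree at most $2m-2$, the functional $\mathcal L$ therefore depends only on the values at the non-negative roots. These values can be prescribed freely, which gives the existence and uniqueness of the weights.

For positivity, take $q=U/(t^2-t_0^2)$ for a root $t_0\neq0$, or $q=U/t$ for the root $t_0=0$. By (3.3) and the Cauchy–Schwarz inequality,

$$q(1)^2\le n_{m-1}\int q^2d\nu<n\int q^2d\nu.$$

So $\mathcal L(q^2)>0$. Since $q$ vanishes at every root other than $\pm t_0$, we conclude that $\rho_{t_0}>0$. ∎

Let $t_1<\dots<t_s$ be the positive roots of $U$, and define

$$U_i(t)=t^e\prod_{j=1}^i(t^2-t_j^2),\qquad 0\le i\le s.$$

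**Lemma A.1.** *Each $U_i$ is a combination of $K_e,K_{e+2},\dots,K_{e+2i}$ with strictly positive coefficients.*

**Proof.** For $i=s$ this follows from (4.1), since $U_s$ is a positive multiple of $U$.

For $i<s$ we use [CK07, Theorem 3.1], which states the following. Let $P_0,P_1,\dots$ be monic orthogonal polynomials on the line, and let $r_1<\dots<r_s$ be the roots of $P_s+\lambda P_{s-1}$, where $\lambda\in\mathbb R$. Then, for $i<s$, the product $\prod_{j\le i}(u-r_j)$ has positive coefficients in $P_0(u),\dots,P_i(u)$.

Define monic $P_j$ by $t^eP_j(t^2)\propto G_{2j+e}(t)$. These polynomials are orthogonal for the image of $t^{2e}(1-t^2)d\nu$ under $t\mapsto t^2$. By (A.1), the cited theorem applies with $r_j=t_j^2$. Thus $U_i$ is a positive combination of $G_e,G_{e+2},\dots,G_{e+2i}$, and the claim follows. ∎

## B Proof of the Lower Bound (Theorem 4.2)

Inequality (4.2) is trivial when $S=0$. By scaling, we assume $S=1$ throughout this appendix.

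### B.1 A Trace Inequality on Spherical Harmonics

**Lemma B.1.** *Let $P$ and $Q$ be positive definite polynomials, and write*

$$tP=\sum_{j\in\mathcal J}p_jK_j,\qquad Q=\sum_{j\in\mathcal J}q_jK_j$$

*for a finite set $\mathcal J$. Let $X$ be the operator on $H=\bigoplus_{j\in\mathcal J}H_j$ that multiplies $H_j$ by $x_j>0$. Then*

$$\mathcal E_{PQ}\ \ge\ 2\sum_{j\in\mathcal J}x_j\sqrt{p_jq_j}\,N_j-\max_\Pi\mathrm{Tr}[X^2\Pi],$$

*where $\Pi$ ranges over the orthogonal projections on $H$ of rank at most $n$.*

**Proof.** By taking a direct sum of multiples of the $Y_j$, we obtain an equivariant map $\phi$ from the sphere to a finite-dimensional orthogonal representation $\mathcal V$ of $O(d)$, with $\langle\phi(b),\phi(b')\rangle=P(\langle b,b'\rangle)$. Any map with these properties can be used below. Set

$$\psi(b)=\bigoplus_j\sqrt{p_j}\,Y_j(b),\qquad \chi(b)=\bigoplus_j\sqrt{q_j}\,Y_j(b).$$

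The maps $b\mapsto b\otimes\phi(b)$ and $\psi$ have the same Gram kernel $tP$. Hence $b\otimes\phi(b)\mapsto\psi(b)$ extends to a linear isometry from

$$\mathcal W=\mathrm{span}\{b\otimes\phi(b):b\in\mathbb S^{d-1}\}\subseteq\mathbb R^d\otimes\mathcal V$$

into $H$. Extend it by zero on $\mathcal W^\perp$, and call the result $J$. The space $\mathcal W$ is invariant, so $J$ is an equivariant contraction. Define

$$\widetilde T=\sum_{i=1}^n\big(a_i\otimes\phi(b_i)\big)\chi(b_i)^\top,\qquad T=J\widetilde T.$$

Then

$$\mathcal E_{PQ}=\|\widetilde T\|_F^2\ge\|T\|_F^2. \tag{B.1}$$

Next, fix $b$ and consider the linear form $a\mapsto\langle J(a\otimes\phi(b)),X\chi(b)\rangle$. It is invariant under every orthogonal map that fixes $b$, and in particular under $2bb^\top-I$. It therefore vanishes on $b^\perp$, and it equals $\langle a,b\rangle\langle\psi(b),X\chi(b)\rangle$. Summing over the neurons and using $S=1$, we get

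$$\mathrm{Tr}[XT]=\sum_jx_j\sqrt{p_jq_j}\,N_j. \tag{B.2}$$

Finally, let $\Pi$ be the projection on the span of $\chi(b_1),\dots,\chi(b_n)$. Since $T=T\Pi$,

$$0\le\|T-X\Pi\|_F^2=\|T\|_F^2-2\,\mathrm{Tr}[XT]+\mathrm{Tr}[X^2\Pi]. \tag{B.3}$$

Combining (B.1)–(B.3) proves the lemma. ∎

Let $W\neq0$ be positive definite. Take $P=W$, $Q=tW$ and $x_j=W(1)/n$ for all $j$. Since $\sum_jp_jN_j=W(1)$, Lemma B.1 gives

$$\mathcal E_{tW^2}\ge W(1)^2/n. \tag{B.4}$$

This special case is also contained in the proof of [SKHM23, Lemma B.1]. The next application needs a non-scalar $X$.

**Lemma B.2.** *Let $V=U/(t^2-t_s^2)$. Then $\mathcal E_{tVU}\ge V(1)$. If equality holds, then $B$ is sharp and $A=B^\top/n$.*

**Proof.** Let $\mathcal J=\{e,e+2,\dots,m\}$, so that $\dim H=n_m\ge n$. By Lemma A.1, $V=\sum_{j\in\mathcal J,\,j<m}v_jK_j$ with all $v_j>0$.

Apply Lemma B.1 with $P=tV$ and $Q=U$. Since $tP=U+t_s^2V$, the coefficients are

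$$p_j=1+t_s^2v_j,\quad q_j=1\quad(j<m),\qquad\qquad p_m=q_m=\theta.$$

Choose $x_j=\sqrt{p_j/q_j}$. Then

$$\sum_jx_j\sqrt{p_jq_j}\,N_j=\sum_jp_jN_j=V(1).$$

We have $x_j>1=x_m$ for $j<m$. Thus the $n$ largest eigenvalues of $X^2$ consist of all $n_{m-2}$ eigenvalues on the blocks $j<m$, together with $n-n_{m-2}=\theta N_m$ ones. Consequently,

$$\max_\Pi\mathrm{Tr}[X^2\Pi]=\sum_{j<m}p_jN_j+\theta N_m=V(1).$$

This proves the inequality.

Suppose that equality holds. In the proof of Lemma B.1, choose $\phi(b)=b\otimes\phi_V(b)$, where $\phi_V$ is an equivariant map with Gram kernel $V$. We examine the three inequalities used there.

First, the projection $\Pi$ in (B.3) must maximize $\mathrm{Tr}[X^2\Pi]$. As $X$ is invertible, $\Pi$ has rank $n$. So the vectors $\chi_i=\chi(b_i)$ are linearly independent, and each $a_i\otimes b_i\otimes\phi_V(b_i)$ lies in the range of $\widetilde T$.

Second, equality in (B.1) forces this range to lie in $\mathcal W$, whose elements are symmetric in the first two tensor factors. Since $\phi_V(b_i)\ne0$, the tensor $a_i\otimes b_i$ is symmetric. Hence $a_i=w_ib_i$ for some scalars $w_i$.

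Third, our choice of $X$ gives $\psi=X\chi$, so $T=X\sum_iw_i\chi_i\chi_i^\top$. Equality in (B.3) now yields $\sum_iw_i\chi_i\chi_i^\top=\Pi$. Applying both sides to $\chi_j$ and using linear independence, we find

$$w_i\,U(\langle b_i,b_j\rangle)=\delta_{ij}.$$

Therefore $w_i=1/n$ for all $i$, and $B$ is sharp. ∎

### B.2 Decomposition of the Monomials

**Proof of Theorem 4.2.** Let $\tau_1\le\dots\le\tau_m$ be the squares of the $m$ roots of $U$. Each $t_j^2$ appears twice, and $0$ appears once if $m$ is odd. Define

$$h_j(t)=t\prod_{i=1}^j(t^2-\tau_i),\qquad 0\le j\le m.$$

For $j<m$ we have $t^2h_j=h_{j+1}+\tau_{j+1}h_j$. Starting from $h_0=t$, induction on $\ell$ gives a finite expansion

$$t^{2\ell+1}=\sum_{j=0}^{m-1}\alpha_{\ell,j}\,h_j+\sum_{i\ge0}\beta_{\ell,i}\,t^{2i}h_m,\qquad \alpha_{\ell,j},\ \beta_{\ell,i}\ge0. \tag{B.5}$$

The same induction shows that

$$\alpha_{\ell,m-1}\ge\tau_m^{\ell-m+1}>0\qquad\text{for }\ell\ge m-1. \tag{B.6}$$

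We claim that $\mathcal E_h\ge\Lambda(th)$ for each polynomial $h$ on the right of (B.5).

1. Let $h=h_j$ with $j\le m-2$. Then $h$ equals $t$, $tU_i^2$ or $tU_iU_{i+1}$ for some $i$, so it is positive definite by Lemma A.1. The polynomial $th$ is even and has degree at most $2m-2$. By (3.4) and Lemma 4.1, $\mathcal E_h\ge\int th\,d\nu=\Lambda(th)$.

2. The polynomial $h_{m-1}$ is a positive multiple of $tVU$. Since $\Lambda(t^2VU)=V(1)U(1)/n=V(1)$, the claim is Lemma B.2.

3. Let $h=t^{2i}h_m=tW^2$, where $W=t^iU_s$. The polynomial $W$ is positive definite and vanishes on $\mathcal Z$. By (B.4), $\mathcal E_h\ge W(1)^2/n=\Lambda(th)$.

Both $\mathcal E_h$ and $\Lambda(th)$ are linear in $h$, so (4.2) follows. Multiplying (4.2) by $c_{2\ell+1}^2$ and summing gives $E^*\ge\Lambda(tf)$. By (3.2), this is (4.3). ∎

## C Characterization of the Minimizers (Section 4.2)

**Proof of Theorem 4.3.** Let $B$ be sharp. We first show that its rows form a design.

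Consider $F=VU=\sum_jF_jK_j$, an even polynomial of degree $2m-2$. Every even $j$ with $2\le j\le2m-2$ is a sum $j_1+j_2$, where $K_{j_1}$ occurs in $V$ and $K_{j_2}$ occurs in $U$ with positive coefficients. The product $K_{j_1}K_{j_2}$ is positive definite, with a positive coefficient on $K_j$. Hence $F_j>0$ for all these $j$.

By sharpness and Lemma 4.1,

$$\sum_jF_j\Big\|\frac1n\sum_iY_j(b_i)\Big\|^2=\frac1{n^2}\sum_{i,i'}F(\langle b_i,b_{i'}\rangle)=\frac{F(1)}n=\Lambda(F)=F_0.$$

It follows that $\sum_iY_j(b_i)=0$ for all even $j$ with $2\le j\le2m-2$.

Take $A=B^\top/n$. Then $S=1$, and $\mathcal E_h$ is the average of $th(t)$ over the $n^2$ inner products. For $h=h_j$ with $j\le m-2$, the design property shows that this average is $\int th\,d\nu=\Lambda(th)$. The other polynomials in (B.5) are divisible by $U$, so for them the average is $h(1)/n=\Lambda(th)$. Thus $\mathcal E_f=\Lambda(tf)$. Rescaling $A$ as in (4.6) and using (3.1) gives $\mathcal R(A,B)=\mathrm{LB}(n,d)$.

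Conversely, let $\mathcal R(A,B)=\mathrm{LB}(n,d)$. By (3.1) and (4.2), we must have $S=c_1/\Lambda(tf)$, and (4.2) must be an equality whenever $c_{2\ell+1}\ne0$. By assumption, this includes some $\ell\ge m-1$. By (B.6), Lemma B.2 holds with equality for $(A/S,B)$. Hence $B$ is sharp and $A=SB^\top/n$, which is (4.6). ∎

**Proof of Proposition 4.4.** Let the rows of $B_0$ span the three coordinate axes and the four diagonals of the cube. Cohn and Woo [CW12] proved that these lines are universally optimal in $\mathbb{RP}^2$. In particular, for every integer $j\ge1$, they minimize $\sum_{i,i'}\langle b_i,b_{i'}\rangle^{2j}$ among all choices of seven unit vectors in $\mathbb R^3$.

Write $F(t)=tf(t)$. By (3.1),

$$\mathcal R(\beta B^\top,B)=1+\frac13\Big(\beta^2\sum_{i,i'}F(\langle b_i,b_{i'}\rangle)-14c_1\beta\Big).$$

So the weight-tied minimum is attained at $B_0$, with some $\beta\neq0$.

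Suppose that this pair also minimizes the untied risk. Differentiating (3.1) with respect to $a_i$ in the direction $b_i$ gives $\beta\sum_{i'}F(\langle b_i,b_{i'}\rangle)=c_1$ for every $i$. For an axis and for a diagonal, the sum equals, respectively,

$$F(1)+4F(1/\sqrt3)\qquad\text{and}\qquad F(1)+3F(1/\sqrt3)+3F(1/3).$$

Their difference is

$$\sum_{\ell\ge0}c_{2\ell+1}^2\big(3^{-\ell-1}-3^{-2\ell-1}\big),$$

which is positive because $\sigma$ is not linear. This is a contradiction. ∎

## D Proofs for Polynomial Width (Section 5)

Let $M_j=\int t^{2j}d\nu$. The sequence $M_j$ is decreasing, $M_1=1/d$, and $M_j=O(d^{-j})$ for fixed $j$. Hence $dE_\infty\to c_1^2$. In view of (3.2) and (3.5), Theorem 5.1 follows once we show

$$\frac{\gamma_k-o(1)}n\ \le\ \Lambda(tf)-E_\infty\ \le\ E^*-E_\infty\ \le\ \frac{\gamma_k+o(1)}n. \tag{D.1}$$

The middle inequality is Theorem 4.2.

### D.1 Lower Bound

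For large $d$ we have $n_k<n\le n_{k+1}$, so $m=k+1$. By Lemma 4.1, $\Lambda(t^{2j})=M_j$ for $j\le k$, and $\Lambda(t^{2j})\ge1/n$ for all $j$. Thus

$$\Lambda(tf)-E_\infty\ge\gamma_k\big(1/n-M_{k+1}\big).$$

Since $M_{k+1}=o(1/n)$, this is the first inequality of (D.1).

### D.2 Asymptotic Achievability

Fix $\delta\in(0,1)$. All implicit constants may depend on $k$ and $\delta$.

**Step 1: a noise distribution.** Let $\eta_L$ be a sum of $L$ independent uniform signs, divided by $\sqrt L$. We claim that, for large $L$, there is an independent, finitely supported random variable $\zeta$ with mean $0$ and variance $1$ such that

$$\sqrt{1-\delta^2}\,\eta_L+\delta\zeta\quad\text{has the moments of }\mathcal N(0,1)\text{ up to order }2k. \tag{D.2}$$

Indeed, (D.2) prescribes the cumulants

$$\kappa_p(\zeta)=-\big(\sqrt{1-\delta^2}/\delta\big)^p\kappa_p(\eta_L),\qquad 3\le p\le2k,$$

and these tend to zero as $L\to\infty$. The prescribed moments of $\zeta$ thus converge to the Gaussian ones.

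The Gaussian moment vector lies in the interior of the convex hull of $\{(u,u^2,\dots,u^{2k}):u\in\mathbb R\}$. Otherwise, a separating hyperplane would give a non-zero, non-negative polynomial with non-positive Gaussian mean. This proves the claim. Fix such $L$ and $\zeta$.

**Step 2: one block of neurons.** Let $q$ be the smallest power of two greater than $Ld$. Let $\mathcal C\subseteq\{\pm1\}^{q-1}$ be the dual of the binary BCH code of designed distance $2k+1$. For large $q$, the BCH and Carlitz–Uchiyama bounds [MS77, Chapter 9] give the following:

- $|\mathcal C|\le q^k=O(d^k)$;
- any $2k$ coordinates of a uniform element of $\mathcal C$ are independent uniform signs;
- $|\langle v,v'\rangle|\le2(k-1)\sqrt q+1$ for distinct $v,v'\in\mathcal C$.

Independently choose a uniform injection $\iota:[d]\times[L]\to[q-1]$, uniform signs $\varepsilon_{\xi,l}$, and copies $\zeta_{v,\xi}$ of $\zeta$. For $v\in\mathcal C$, define $u(v),z(v)\in\mathbb R^d$ by

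$$u(v)_\xi=\frac1{\sqrt{Ld}}\sum_{l=1}^L\varepsilon_{\xi,l}\,v_{\iota(\xi,l)},\qquad z(v)_\xi=\sqrt{1-\delta^2}\,u(v)_\xi+\frac\delta{\sqrt d}\,\zeta_{v,\xi}.$$

These vectors have three properties.

*(a) Exact moments.* Given $(\iota,\varepsilon)$, the $z(v)$ are independent. Let $g\sim\mathcal N(0,I/d)$. By the $2k$-wise independence of the code and by (D.2), every polynomial $\Psi$ of degree at most $2k$ satisfies

$$\frac1{|\mathcal C|}\sum_{v\in\mathcal C}\mathbb E\big[\Psi(z(v))\mid\iota,\varepsilon\big]=\mathbb E\,\Psi(g).$$

*(b) Concentration.* For each fixed $v$, the pairs $\sqrt d\,(u(v)_\xi,z(v)_\xi)$ are i.i.d. and bounded, with a law that depends on neither $v$ nor $d$. Hence $\|u(v)\|$ and $\|z(v)\|$ are bounded. In probability, they tend to $1$ and $\langle u(v),z(v)\rangle$ tends to $\sqrt{1-\delta^2}$. Moreover, $\mathbb P(\|z(v)\|^2<1/2)\le e^{-cd}$ for some $c>0$.

*(c) Small correlations.* For $v\ne v'$, we have $\mathbb E\langle z(v),z(v')\rangle^{2k+2}=O(d^{-k-1})$. To see this, write

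$$Ld\,\langle u(v),u(v')\rangle=\sum_{\xi,l}v_{\iota(\xi,l)}v'_{\iota(\xi,l)}+\sum_\xi\sum_{l\ne l'}\varepsilon_{\xi,l}\varepsilon_{\xi,l'}\,v_{\iota(\xi,l)}v'_{\iota(\xi,l')}.$$

The first sum is a sample without replacement of $Ld$ signs, and its mean is $O(\sqrt d)$. Given $\iota$, the second is a sum of $d$ independent, bounded and centered terms. By Hoeffding's inequality, both have $L^{2k+2}$ norm $O(\sqrt d)$. Given $(\iota,\varepsilon)$, the terms of $d\langle z(v),z(v')\rangle$ that involve $\zeta$ also form a sum of $d$ independent, bounded and centered variables. This proves (c).

**Step 3: the autoencoder.** Take $\lfloor n/|\mathcal C|\rfloor$ independent blocks, and list their vectors as $(u_i,z_i)_{i\le n'}$. Since $n\gg d^k$, we have $n'/n\to1$. The estimate in (c) also holds across blocks, by independence. Put

$$Z=\mathbb E\|g\|^{2k}=1+o(1),\qquad b_i=\frac{z_i}{\|z_i\|},\qquad w_i=\frac{\|z_i\|^{2k}}{n'Z},\qquad a_i=w_ib_i.$$

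If $z_i=0$ or $i>n'$, let $w_i=0$ and $a_i=0$, and choose $b_i$ arbitrarily. By (a), $\mathbb ES=1$.

Define $T_j=\sum_iw_ib_i^{\otimes2j}$, and let $\Gamma_j=\mathbb E\,b^{\otimes2j}$ for $b$ uniform on the sphere. We have $\|\Gamma_j\|^2=M_j$ and $\langle T_j,\Gamma_j\rangle=SM_j$. Furthermore,

$$\mathcal E_f-S^2E_\infty=\sum_{j\ge1}c_{2j-1}^2\big(\|T_j\|^2-S^2M_j\big). \tag{D.3}$$

**Step 4: degrees $j\le k$.** Since $S\Gamma_j$ is the projection of $T_j$ on the line spanned by $\Gamma_j$,

$$\|T_j\|^2-S^2M_j=\|T_j-S\Gamma_j\|^2\le\|T_j-\Gamma_j\|^2.$$

Now

$$T_j=\frac1{n'Z}\sum_{i\le n'}\|z_i\|^{2k-2j}z_i^{\otimes2j},$$

and each summand is a polynomial of degree $2k$ in $z_i$. Condition on the injections and signs of all blocks. By (a), the summands are then independent and $T_j$ has mean $\Gamma_j$. The $u_i$ are now fixed, and a variance is at most the second moment about any fixed point. Therefore, by (b),

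$$\mathbb E\|T_j-\Gamma_j\|^2\le\frac{\mathbb E\big\|\,\|z_1\|^{2k-2j}z_1^{\otimes2j}-u_1^{\otimes2j}\big\|^2}{n'Z^2}=\frac{2-2(1-\delta^2)^j+o(1)}n\le\frac{2k\delta^2+o(1)}n.$$

**Step 5: degrees $j>k$.** Simultaneously for all such $j$,

$$\|T_j\|^2\le\sum_iw_i^2+\sum_{i\ne i'}w_iw_{i'}\langle b_i,b_{i'}\rangle^{2k+2}.$$

By (b), the first sum has mean $(1+o(1))/n$. In the second sum, $w_i=O(1/n)$. Also, $|\langle b_i,b_{i'}\rangle|\le2|\langle z_i,z_{i'}\rangle|$ outside an event of probability at most $2e^{-cd}$. By (c), the second sum has mean $O(d^{-k-1})=o(1/n)$.

**Conclusion.** By the definition of $E^*$, we always have $\mathcal E_f\ge S^2E^*$. Moreover, $\mathbb ES^2\ge1$. Taking expectations in (D.3) gives

$$E^*-E_\infty\le\mathbb E\big[\mathcal E_f-S^2E_\infty\big]\le\frac{\gamma_k+2k\delta^2f(1)+o(1)}n.$$

As $\delta$ is arbitrary, this proves the last inequality of (D.1), and with it Theorem 5.1. ∎

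### D.3 Random Encoders

**Proof of Proposition 5.2.** Let $Q_j=K_j/N_j$. We use the Gram matrix bound of [GMMM21, Proposition 3]: for fixed $j$ and $n\le d^{j-\epsilon}$ independent uniform points, the matrix $(Q_j(\langle b_i,b_{i'}\rangle))_{i,i'}$ converges to the identity in operator norm, in probability.

Fix $\ell_0\ge k$. With probability tending to one, for all $k\le\ell\le\ell_0$ and all $A$ with $S=1$,

$$\mathcal E_{Q_{2\ell+1}}\ge(1-o(1))\|A\|_F^2\ge\frac{1-o(1)}n,$$

where the last step is the Cauchy–Schwarz inequality.

The expansion of $t^{2\ell+1}$ in the $Q_j$ has non-negative coefficients, and the coefficient of $Q_{2\ell+1}$ tends to $1$ as $d\to\infty$. Bounding the degree-one component of $f$ by (3.4), we obtain

$$\mathcal E_f\ge E_\infty+\frac{1-o(1)}n\sum_{\ell=k}^{\ell_0}c_{2\ell+1}^2.$$

Since $\ell_0$ is arbitrary, the claim follows by optimizing the scale of $A$ as in (3.2). ∎
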